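# Finite Length of Inexact Proximal Point Iterations for Sectorial Monotone Operators in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Humes and Silva showed that, in convex minimization, the hybrid proximal method of Solodov and Svaiter can be run without its projection: cluster points remain solutions for every relative tolerance $\sigma<1$. We study the same iteration for a maximal monotone operator on $\mathbb R^n$. Let $\varphi$ be the half-angle of the smallest sector that contains the numerical ranges of its derivatives, so that subdifferentials have $\varphi=0$. If $\sigma<\cos\varphi$ and the operator has a zero, we prove that the length of the trajectory is at most $C(n,\varphi,\sigma)$ times the initial distance to the solution set, for arbitrary regularization parameters $\alpha_k>0$. If also $\sum1/\alpha_k=\infty$, the limit is a zero. No error bound or Łojasiewicz inequality is assumed. When $\cos\varphi<\sigma<1$, the iteration can cycle after a linear change of variables and a shift of the right-hand side.

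**Keywords:** proximal methods, relative errors, sectorial monotone operators, finite length

## 1. Introduction

The proximal point algorithm (Martinet, 1970) finds a zero of a maximal monotone operator by solving a sequence of regularized problems. Its classical analysis allows only summable errors in these problems (Rockafellar, 1976). Solodov and Svaiter (1999) admitted a constant relative error $\sigma<1$ by adding a projection to each iteration, and showed that the method may diverge without it. Humes and Silva (2005, Theorem 2) removed the projection for convex functions on $\mathbb R^n$ that are bounded below. They observed that each accepted step decreases the objective, and deduced that, for bounded regularization parameters, all cluster points are minimizers.

That theorem does not say whether the iterates converge, or even stay bounded, and its proof needs an objective function. Bounded inexact trajectories have finite length under the Kurdyka–Łojasiewicz inequality (Attouch et al., 2013), which convex functions may violate (Bolte et al., 2010). Exact trajectories of a convex function with a minimizer have finite length because they are self-contracted (Manselli and Pucci, 1991; Daniilidis et al., 2015). Relative errors destroy this property, and so does a rotational component in the operator. A recent analysis of the projection-free method still obtains full convergence through summable tolerances (Louzeiro et al., 2026).

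This paper has two aims. The first is to prove finite length and full convergence without an objective function. We attach an angle $\varphi(T)\in[0,\pi/2]$ to each maximal monotone operator $T$ on $\mathbb R^n$. Theorem 2 shows that, if $\sigma<\cos\varphi(T)$ and the regularization parameters satisfy $\sum1/\alpha_k=\infty$, then the iterates converge with finite length to a zero when one exists, and escape to infinity otherwise. The case $\varphi(T)=0$ already strengthens the theorem of Humes and Silva. For $0<\varphi(T)<\pi/2$, the length bound is, to our knowledge, new even for exact steps. The second aim is to show that no larger threshold is valid for all linear changes of variables and all right-hand sides.

Section 2 presents the algorithm and the angle. Section 3 proves a sharp inequality for cycles, which takes the place of descent. Section 4 turns it into a length estimate, and Section 5 deals with larger tolerances. A construction from complex analysis is left to the Appendix.

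## 2. The algorithm and the angle of an operator

We want to solve $0\in T(x)$, where $T:\mathbb R^n\to2^{\mathbb R^n}$ is maximal monotone. Standard facts about such operators are taken from Rockafellar and Wets (1998, Chapter 12).

**Algorithm 1.** *Inexact Proximal Point Algorithm without Projection*

*Fix $\sigma\in[0,1)$.*

1. *Initialization: Take any $x^0\in\mathbb R^n$.*
2. *Iteration: Choose $\alpha_k>0$, and find $x^{k+1}$ and $g^{k+1}\in T(x^{k+1})$ with*
$$\|g^{k+1}+\alpha_k(x^{k+1}-x^k)\|\le\sigma\max\{\|g^{k+1}\|,\ \alpha_k\|x^{k+1}-x^k\|\}.\tag{AC}$$

The exact proximal step satisfies (AC), so the algorithm is well defined. The first two assertions below are Lemmas 1 and 2 of Humes and Silva (2005).

**Lemma 1.** *Let $\kappa=\sqrt{1-\sigma^2}$. Under (AC),*
$$\langle g^{k+1},x^k-x^{k+1}\rangle\ge\kappa\|g^{k+1}\|\|x^{k+1}-x^k\|,\tag1$$
*and each of $\|g^{k+1}\|$ and $\alpha_k\|x^{k+1}-x^k\|$ is at least $1-\sigma$ times the other. If $x^*$ is a zero of $T$, then*
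$$\kappa\|x^{k+1}-x^k\|\le\|x^k-x^*\|.\tag2$$

**Proof:** Let $M\ge m$ be the two numbers in the maximum in (AC). Then $M-m\le\sigma M$, and squaring (AC) gives
$$2\alpha_k\langle g^{k+1},x^k-x^{k+1}\rangle\ge\kappa^2M^2+m^2\ge2\kappa Mm.$$
If $g^{k+1}=0$, the step vanishes. Otherwise (2) follows from (1) and $\langle g^{k+1},x^{k+1}-x^*\rangle\ge0$. □

In particular, the sequence is constant from the moment it reaches a zero.

The resolvent $J=(I+T)^{-1}$ is Lipschitz, and $w\mapsto(Jw,w-Jw)$ is Minty's bi-Lipschitz parametrization of the graph of $T$. If $J$ is differentiable at $w$, we call
$$(\xi,\zeta)=(J'(w)h,\ h-J'(w)h),\qquad h\in\mathbb R^n,$$
a *tangent pair* at $w$. Monotonicity gives $\langle\zeta,\xi\rangle\ge0$.

*Definition 1.* The *angle* $\varphi(T)$ is the least $\varphi\in[0,\pi/2]$ such that, for almost every $w$, any two tangent pairs at $w$ satisfy
$$\cos\varphi\,\big(\langle\zeta_1,\xi_2\rangle-\langle\zeta_2,\xi_1\rangle\big)\le\sin\varphi\,\big(\langle\zeta_1,\xi_1\rangle+\langle\zeta_2,\xi_2\rangle\big).\tag3$$
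We call $T$ *sectorial* if $\varphi(T)<\pi/2$.

If $T$ is a Lipschitz map, then $I+T$ is bi-Lipschitz, and almost everywhere the tangent pairs are $(\xi,T'(x)\xi)$. In this case $\varphi(T)\le\varphi$ means that almost every Jacobian $E=T'(x)$ satisfies
$$\cos\varphi\,\big(\langle Ea,b\rangle-\langle Eb,a\rangle\big)\le\sin\varphi\,\big(\langle Ea,a\rangle+\langle Eb,b\rangle\big)\quad\text{for all }a,b.\tag4$$
This is the usual condition that the complex numerical range of $E$ lies in the sector $|\arg z|\le\varphi$.

**Lemma 2.** *Let $T$ be maximal monotone.*

(a) *For every invertible matrix $\Lambda$ and every vector $\bar g$, the operator $x\mapsto\Lambda^{\mathsf T}(T(\Lambda x)-\bar g)$ has angle $\varphi(T)$.*

(b) *The Yosida approximations $T_\varepsilon=(T^{-1}+\varepsilon I)^{-1}$ have angle at most $\varphi(T)$.*

(c) *If $\varphi(T)\le\varphi$ and $B:\mathbb R^n\to\mathbb R^n$ is a monotone $C^1$ map whose Jacobians satisfy (4), then $\varphi(T+B)\le\varphi$.*

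(d) *If $T$ is $m$-cyclically monotone with $m\ge3$, then $\varphi(T)\le\pi/m$. In particular, $\varphi(\partial f)=0$ for every proper lower semicontinuous convex $f$.*

**Proof:** Suppose that a $C^1$ diffeomorphism of $\mathbb R^{2n}$ carries one maximal monotone graph onto another. The induced change of Minty parameter is locally bi-Lipschitz, so it preserves null sets. By the chain rule, the derivative of the diffeomorphism maps tangent pairs onto tangent pairs almost everywhere. We obtain (a), (b) and (c) from the maps that send $(x,g)$ to
$$(\Lambda^{-1}x,\Lambda^{\mathsf T}(g-\bar g)),\qquad(x+\varepsilon g,g),\qquad(x,g+B(x)).$$

The hypothesis in (d) says that $\sum\langle g^k,x^k-x^{k-1}\rangle\ge0$ on every cycle of $m$ points of the graph. Put $\delta=2\pi/m$ and use the parameters $w+\varepsilon(h_1\cos k\delta+h_2\sin k\delta)$. The sum does not change if $w-Jw$ is subtracted from every $g^k$. Dividing by $m\varepsilon^2/2$ and letting $\varepsilon\to0$, we get
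$$(1-\cos\delta)\big(\langle\zeta_1,\xi_1\rangle+\langle\zeta_2,\xi_2\rangle\big)+\sin\delta\,\big(\langle\zeta_1,\xi_2\rangle-\langle\zeta_2,\xi_1\rangle\big)\ge0.$$
With the two pairs exchanged, this is (3) for $\varphi=\pi/m$. □

For linear operators, (d) and its converse are due to Asplund (1970).

## 3. A descent property without an objective function

For a subdifferential, adding the subgradient inequalities around a cycle gives $\sum\langle g^k,x^{k-1}-x^k\rangle\le0$. We want to know by how much this can fail when the angle is positive. The idea is to span the cycle by a harmonic surface and integrate (4) over it. The difficulty is that $T$ is known only at the vertices. We therefore choose the boundary of the surface so that monotonicity removes all other values of $T$. The outcome plays the role of a multiplier in absolute stability theory (Zames and Falb, 1968).

Let $\mathcal D$ be the space of functions $a\in L^2((0,1);\mathbb R^n)$ that are locally absolutely continuous on $(0,1]$ and satisfy $ra'(r)\in L^2$. For $a\in\mathcal D$, the function $ra(r)$ is absolutely continuous on $[0,1]$, and it vanishes at $0$ because $a\in L^2$. We write $H^1$ and $H^2$ for the Hardy spaces of the unit disc. The next lemma is proved in the Appendix.

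**Lemma 3.** *Let $0<\varphi<\pi/2$, $c=\cos\varphi$ and $s=\sin\varphi$. Let $\ell_1,\dots,\ell_N>0$ and $x^1,\dots,x^N\in\mathbb R^n$, with $x^0=x^N$. There exist*

- *a holomorphic map $F=X+iY$ from the disc to $\mathbb C^n$, with $F'\in H^1$,*
- *a division of the circle into arcs $I_1^-,I_1^+,\dots,I_N^-,I_N^+$ in counterclockwise order, where $I_k^-$ and $I_k^+$ are parametrized by $r\in[0,1]$ starting from their common endpoint,*
- *functions $a_k,b_k\in\mathcal D$,*

*with the following properties. Put $Z=cX+sY$. The boundary values $X_k^\pm(r)$ and $Z_k^\pm(r)$ on $I_k^\pm$ are absolutely continuous, $X_k^-(1)=x^{k-1}$, $X_k^+(1)=x^k$, and*
$$\begin{aligned}X_k^+-X_k^-&=2c\ell_kra_k,&\qquad(X_k^+)'&=\ell_kb_k,\\ Z_k^+-Z_k^-&=2c\ell_krb_k,&(Z_k^-)'&=-\ell_ka_k.\end{aligned}\tag5$$
*Moreover,*
$$\sum_k\ell_k\|cb_k(1)-a_k(1)\|^2\le s^2\sum_k\ell_k\|a_k(1)\|^2.\tag6$$

**Theorem 1.** *Let $T$ be maximal monotone on $\mathbb R^n$, let $g^k\in T(x^k)$ for $k=1,\dots,N$, and put $x^0=x^N$. Then*
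$$\sum_{k=1}^N\langle g^k,x^{k-1}-x^k\rangle\le\sin\varphi(T)\sum_{k=1}^N\|g^k\|\|x^k-x^{k-1}\|.\tag7$$

**Proof:** The case $\varphi(T)=\pi/2$ is trivial. Otherwise it suffices to prove (7) with the factor $s=\sin\varphi$, for each $\varphi\in(0,\pi/2)$ such that $\varphi\ge\varphi(T)$.

Suppose first that $T$ is a $C^1$ map whose Jacobians satisfy (4). Take any $\ell_k>0$ and apply Lemma 3. Let $\partial_1,\partial_2$ be the Cartesian derivatives in the disc, and put $E=T'(X)$. By the Cauchy–Riemann equations, the exterior derivative of the form $\langle T(X),dZ\rangle$ has density
$$c\big(\langle E\partial_1X,\partial_2X\rangle-\langle E\partial_2X,\partial_1X\rangle\big)+s\big(\langle E\partial_1X,\partial_1X\rangle+\langle E\partial_2X,\partial_2X\rangle\big),$$
which is nonnegative by (4). Apply Stokes' theorem on circles of radius tending to $1$. Since $F'\in H^1$, the values of $F$ converge uniformly and those of $F'$ converge in $L^1$. Hence $\oint\langle T(X),dZ\rangle\ge0$ on the unit circle.

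By (5), the arcs $I_k^-$ and $I_k^+$ together contribute
$$-\ell_k\int_0^1\langle T(X_k^+)-T(X_k^-),a_k\rangle\,dr+2c\ell_k\int_0^1\langle T(X_k^+),(rb_k)'\rangle\,dr.$$
The first term is nonpositive, because $a_k$ is a positive multiple of $X_k^+-X_k^-$. After integration by parts, the second equals
$$2c\ell_k\langle g^k,b_k(1)\rangle-2c\ell_k^2\int_0^1r\langle T'(X_k^+)b_k,b_k\rangle\,dr\le2c\ell_k\langle g^k,b_k(1)\rangle.$$
Thus $\sum\ell_k\langle g^k,b_k(1)\rangle\ge0$. As $x^k-x^{k-1}=2c\ell_ka_k(1)$, inequality (6) yields
$$\begin{aligned}\sum_k\langle g^k,x^{k-1}-x^k\rangle&\le2c\sum_k\ell_k\langle g^k,cb_k(1)-a_k(1)\rangle\\&\le s\Big(\sum_k\ell_k\|g^k\|^2\Big)^{1/2}\Big(\sum_k\frac{\|x^k-x^{k-1}\|^2}{\ell_k}\Big)^{1/2}.\end{aligned}$$
Choose $\ell_k=(\|x^k-x^{k-1}\|+\delta)/(\|g^k\|+\delta)$ and let $\delta\downarrow0$. This settles the smooth case.

In general, $T_\varepsilon$ is Lipschitz, and its Jacobians satisfy (4) almost everywhere by Lemma 2(b). Condition (4) is linear in $E$, so it survives mollification. The inequality therefore holds for the mollifications of $T_\varepsilon$, and in the limit for $T_\varepsilon$. Apply it at the points $x^k+\varepsilon g^k$, where $T_\varepsilon$ takes the values $g^k$, and let $\varepsilon\downarrow0$. □

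When $\varphi(T)=0$, inequality (7) is cyclic monotonicity. By Lemma 2(d) and Rockafellar (1970, Theorem 24.8), the operators of angle zero are therefore exactly the subdifferentials.

## 4. The length of the trajectory

Fix $\varphi\in[0,\pi/2)$, $s=\sin\varphi$ and $\kappa\in(s,1]$, and put $A=12/(\kappa-s)$. All constants in this section depend only on $n$, $\varphi$ and $\kappa$.

A *path* is a finite sequence $(x^k,g^k)$, $k=0,\dots,N$, in the graph of a maximal monotone operator of angle at most $\varphi$, such that all $g^k\ne0$ and the *normals* $u^k=g^k/\|g^k\|$ satisfy
$$\langle u^k,x^{k-1}-x^k\rangle\ge\kappa\|x^k-x^{k-1}\|>0,\qquad k=1,\dots,N.$$
Every interval of indices defines a subpath. We write
$$L(i,j)=\sum_{i<k\le j}\|x^k-x^{k-1}\|,\qquad S(i,j)=\sum_{i<k\le j}\|g^k\|\|x^k-x^{k-1}\|.$$

Given a subspace $V$ with orthogonal projection $P$, put $y^k=Px^k$ and $D(i,j)=\operatorname{diam}\{y^i,\dots,y^j\}$. We abbreviate $L=L(0,N)$ and $D=D(0,N)$. The path is *$\eta$-flat* with respect to $V$ if all its normals are within distance $\eta$ of $V$. If this holds with $\eta\le\kappa/2$, then
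$$\langle u^k,y^{k-1}-y^k\rangle\ge\tfrac\kappa2\|x^k-x^{k-1}\|.\tag8$$

**Lemma 4.** *Every path has the following properties.*

(a) *$S(i,j)\le A\|g^i\|\|x^i-x^j\|$. If $x^*$ is a zero of the operator, then also $S(i,j)\le A\|g^i\|\|x^i-x^*\|$.*

(b) *If the path is $\eta$-flat with $0<\eta\le\kappa-s$, then $S(i,j)\le\frac A2\|g^i\|\big(D(i,j)+\sqrt\eta\,L(i,j)\big)$.*

(c) *Let $\tau>0$ and $k\le m\le l$, where $m=k$ or $\|g^m\|\le\tau\|g^k\|$. Then*
$$\langle u^k,x^l-x^k\rangle\le\tau\max_{m\le p\le l}\|x^p-x^k\|+\frac{S(m,l)}{\tau\|g^k\|}.$$

**Proof:** (a) Theorem 1, applied to the cycle $x^i,\dots,x^j$, gives
$$(\kappa-s)S(i,j)\le(1+s)\|g^i\|\|x^i-x^j\|.$$
For the second bound, append the pair $(x^*,0)$ to the cycle.

(b) Let $\Lambda=P+\eta^{-1/2}(I-P)$. Then
$$\|\Lambda g^k\|\le\sqrt{1+\eta}\,\|g^k\|,\qquad\|\Lambda^{-1}v\|\le\min\{\|v\|,\ \|Pv\|+\sqrt\eta\,\|v\|\}.$$
By Lemma 2(a), we may apply Theorem 1 to the pairs $(\Lambda^{-1}x^k,\Lambda g^k)$, $i\le k\le j$. The inner products in (7) do not change, and $s\sqrt{1+\eta}\le(\kappa+s)/2$. Hence
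$$\tfrac12(\kappa-s)S(i,j)\le2\sqrt2\,\|g^i\|\|\Lambda^{-1}(x^i-x^j)\|,$$
which implies (b).

(c) Let $p$ be the last index in $[m,l]$ such that $p=m$ or $\|g^p\|\le\tau\|g^k\|$. Monotonicity gives $\langle u^k,x^p-x^k\rangle\le\tau\|x^p-x^k\|$. The choice of $p$ gives $\tau\|g^k\|L(p,l)\le S(m,l)$. □

There are no sublevel sets to confine the trajectory. Lemma 4 offers a replacement. By (a) and (b), $\|g^k\|$ must drop along a long stretch of small diameter. By (c), after such a drop all later iterates lie almost in a half-space. We use this to prove the following statement by induction on $d$.

> $(\mathrm P_d)$ There are $\eta_d>0$ and $C_d$ such that $L\le C_dD$ for every path that is $\eta_d$-flat with respect to a subspace of dimension $d$.

Statement $(\mathrm P_0)$ holds vacuously with $\eta_0=1/2$ and $C_0=1$. Statement $(\mathrm P_n)$ covers all paths. An induction on dimension was used for self-contracted curves by Stepanov and Teplitskaya (2017). Our first step shows that a path cannot slide along a surface that is supported by all its normals.

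**Lemma 5.** *Assume $(\mathrm P_0),\dots,(\mathrm P_{d-1})$. There is $\beta\in(0,\kappa/2]$ such that every path that is $\beta$-flat with respect to a $d$-dimensional subspace has indices $k,l$ with*
$$\langle u^k,y^l-y^k\rangle\ge\beta D.$$

**Proof:** We first claim that, for some $\gamma\in(0,\kappa/2]$, every $\gamma$-flat path has indices $m,k,l$ with
$$\langle u^m,y^l-y^k\rangle\ge3\gamma D.\tag9$$
Otherwise take counterexamples with $\gamma\to0$. They have $D>0$, and after orthogonal changes of variables they share the same subspace $V$. Along a subsequence, the sets $\{u^m\}$ and the symmetric sets $\{(y^l-y^k)/D\}$ converge in the Hausdorff metric to compact sets $U,E\subset V$. These limits are orthogonal to each other, and $E$ contains a unit vector.

Thus $V'=V\cap E^\perp$ contains $U$ and has dimension $d'<d$. Eventually the paths are $\eta_{d'}$-flat with respect to $V'$, and their projections on $V'$ have diameter $o(D)$. Then $(\mathrm P_{d'})$ gives $D\le L=o(D)$, a contradiction. This proves the claim.

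Now take a $\gamma$-flat path with $D>0$, and let $B=\max_{k,l}\langle u^k,y^l-y^k\rangle$. By (8), every step has length at most $2B/\kappa$. Partition the unit sphere into $Q$ cells of diameter at most $\gamma$. For a subpath $I$, let $q(I)$ be the number of cells that contain one of its normals.

Choose $I$ to maximize $\gamma^{q(I)}D(I)$, and put $r=D(I)$. Then $r\ge\gamma^QD$. By maximality, the normals of any subpath $I'\subset I$ with $D(I')>\gamma r$ meet the same cells as those of $I$.

Take $m,k,l\in I$ satisfying (9) for the subpath $I$. Enlarge $\{k\}$ inside $I$, one index at a time, until it becomes a subpath $I'$ with
$$\gamma r<D(I')\le\gamma r+2B/\kappa.$$
Some $p\in I'$ satisfies $\|u^p-u^m\|\le\gamma$. Therefore
$$\begin{aligned}3\gamma r&\le\langle u^m-u^p,y^l-y^k\rangle+\langle u^p,y^l-y^p\rangle+\langle u^p,y^p-y^k\rangle\\&\le2\gamma r+3B/\kappa.\end{aligned}$$
The lemma follows with $\beta=\kappa\gamma^{Q+1}/3$. □

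The next proof uses a penalized version of the mean width, the quantity introduced in this subject by Manselli and Pucci (1991).

**Lemma 6.** *Statement $(\mathrm P_d)$ holds for $d=0,\dots,n$.*

**Proof:** Assume $(\mathrm P_0),\dots,(\mathrm P_{d-1})$, and take $\beta$ from Lemma 5. Let $V$ have dimension $d$ and unit ball $B_V$, and set
$$\omega=\frac{(\beta/16)^{d+1}(\eta_{d-1}/2)^d}{d!\operatorname{vol}B_V}.$$
For a positive integer $\nu$, put $M=12A\nu$, $\tau=2^{-\nu}$ and $\varepsilon=(A+2)\tau$. Fix $\nu$ so large that
$$M>4C_{d-1},\qquad\varepsilon M\le\min\{\beta/16,\ \omega/4\}.$$
Finally, let
$$\eta_d=\min\{\beta,\ \eta_{d-1}/2,\ \kappa-s,\ \tau,\ 1/(4M^2)\},$$
and consider a path that is $\eta_d$-flat with respect to $V$.

*Step 1: blocks.* Starting with $i=0$, let $j>i$ be the first index such that $L(i,j)\ge MD(i,j)$. Call $[i,j]$ a block and restart from $j$. What remains after the last block has length at most $MD$.

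Fix a block and write $\Delta=D(i,j)$. By (8), $\Delta>0$ and each step in the block has length at most $2\Delta/\kappa\le A\Delta$. Hence $L(i,j)\le2M\Delta$. Let $m$ be the last index with $L(i,m)\le M\Delta/2$. Then $i<m<j$, and
$$L(m,j)\ge M\Delta/2,\qquad L(i,m)\ge M\Delta/4,\qquad D(i,m)\ge\Delta/4.\tag{10}$$
The last inequality follows from the second and the minimality of $j$.

*Step 2: approximate half-spaces.* By Lemma 4(b), $S(k,l)\le A\Delta\|g^k\|$ for $k<l$ in the block. Suppose that $L(k,j)\ge2A\Delta$, and take the first $l$ with $L(k,l)\ge2A\Delta$. Then $L(k,l)\le3A\Delta$, and some $p\in(k,l]$ has $\|g^p\|\le\|g^k\|/2$.

If $i\le k\le m$, then $L(k,j)\ge6A\nu\Delta$, so this halving can be carried out $2\nu$ times. We obtain $p\in(k,j]$ with $\|g^p\|\le\tau^2\|g^k\|$. For every $l\ge j$, Lemma 4(c) and (a) now give
$$\langle u^k,x^l-x^k\rangle\le\tau L(k,l)+\frac{A\|g^p\|L(p,l)}{\tau\|g^k\|}\le(1+A)\tau L(k,l).$$
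Since $\eta_d\le\tau$, it follows that
$$\langle u^k,y^l-y^k\rangle\le\varepsilon L(i,l)\qquad\text{for }i\le k\le m,\ l\ge j.\tag{11}$$

*Step 3: the normals span a large volume.* The subpath $[i,m]$ is not $\eta_{d-1}$-flat with respect to any hyperplane of $V$. If it were, $(\mathrm P_{d-1})$ would give $L(i,m)\le C_{d-1}\Delta$, contrary to (10). So, for each hyperplane of $V$, one of the vectors $Pu^i,\dots,Pu^m$ is at distance at least $\eta_{d-1}/2$ from it. Selecting $d$ such vectors in succession, we see that
$$\Sigma=\operatorname{conv}\{0,Pu^i,\dots,Pu^m\}\subset B_V$$
has volume at least $(\eta_{d-1}/2)^d/d!$.

*Step 4: a decreasing quantity.* For $v\in B_V$, define
$$h_k(v)=\max_{k\le l\le N}\{\langle v,y^l\rangle-\varepsilon L(0,l)\},$$
and let $\bar h_k$ be its average over $B_V$. The functions $h_k$ do not increase with $k$, and $\bar h_0-\bar h_N\le D+\varepsilon L$.

Lemma 5 and (10) provide $a,b\in[i,m]$ with $\langle u^a,y^b-y^a\rangle\ge\beta\Delta/4$. Consider the concave function
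$$\psi(v)=\min_{l\ge j}\{\langle v,y^b-y^l\rangle+\varepsilon L(i,l)\}.$$
Using the index $b$ in the definition of $h_i$, we get
$$h_i-h_j\ge\psi-\varepsilon L(i,b)\ge\psi-\beta\Delta/16.$$

We have $\psi(0)\ge0$, and (11) gives $\psi(Pu^k)\ge\langle u^k,y^b-y^k\rangle$ for $i\le k\le m$. Thus $\psi\ge-\Delta$ on $\Sigma$, and $\psi(Pu^a)\ge\beta\Delta/4$. By concavity, $\psi\ge\beta\Delta/8$ on the set
$$(1-\beta/16)Pu^a+(\beta/16)\Sigma\subset B_V.$$
On this set $h_i-h_j\ge\beta\Delta/16$, and elsewhere $h_i-h_j\ge0$. By Step 3,
$$\bar h_i-\bar h_j\ge\omega\Delta\ge\frac{\omega}{2M}L(i,j).$$

Adding over the blocks and including the remainder, we find
$$L\le MD+\frac{2M}\omega(D+\varepsilon L).$$
Since $2M\varepsilon/\omega\le1/2$, statement $(\mathrm P_d)$ holds with $C_d=2M(1+2/\omega)$. □

It remains to bound the diameter. This needs an argument, because without the projection the distance to a zero may increase.

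**Lemma 7.** *There is a constant $C'$ such that $\|x^k-x^*\|\le C'\|x^0-x^*\|$ along every path, for every zero $x^*$ of the operator.*

**Proof:** Translate so that $x^*=0$. Then $\langle u^k,x^k\rangle\ge0$. As in (2), $\kappa\|x^k-x^{k-1}\|\le\|x^{k-1}\|$, so $\|x^k\|\le A\|x^{k-1}\|$. We may therefore assume that $\rho=\|x^0\|>0$.

Take $V=\mathbb R^n$ and $\beta$ from Lemma 5 with $d=n$. Put $\delta=\beta/5$, $\tau=\delta/(4A^2)$ and $R_a=\tau^{-2a}\rho$ for $a=1,2,\dots$. Let $t_a$ be the first index with $\|x^{t_a}\|\ge R_a$, if there is one. The set
$$E_a=\{x^k/R_a:\ k\le t_a\}$$
lies in the ball of radius $A$. Partition this ball into $Q'$ cells of diameter at most $\delta$. It suffices to prove that $t_a$ does not exist for $a=2^{Q'}+1$.

If it does, there are $a<b$ such that $E_a$ and $E_b$ meet the same cells. Fix $k\le t_a$, so that $\|x^k\|\le AR_a\le A\tau^2R_b$. For $k\le l\le t_b$, Lemma 4(c) with $m=k$ and the second bound in Lemma 4(a) give
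$$\langle u^k,x^l\rangle\le\|x^k\|+2\tau AR_b+A\|x^k\|/\tau\le4A^2\tau R_b=\delta R_b.$$
For $l<k$, the same bound follows from $\|x^l\|\le AR_a$. Hence $\langle u^k,\cdot\rangle$ is at most $\delta$ on $E_b$, and so at most $2\delta$ on $E_a$.

Since $\langle u^k,x^k\rangle\ge0$ and $D(0,t_a)\ge R_a/2$, we conclude that
$$\langle u^k,x^l-x^k\rangle\le2\delta R_a<\beta D(0,t_a)\qquad\text{for all }k,l\le t_a.$$
This contradicts Lemma 5. □

We are ready for the main result.

**Theorem 2.** *Let $T$ be maximal monotone on $\mathbb R^n$, with $\varphi(T)\le\varphi<\pi/2$, and let $0\le\sigma<\cos\varphi$. Let $\{x^k\}$ be generated by Algorithm 1 with arbitrary parameters $\alpha_k>0$.*

(a) *If $T$ has a zero, then $\{x^k\}$ converges and*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C\operatorname{dist}(x^0,T^{-1}(0)),$$
*where $C$ depends only on $n$, $\varphi$ and $\sigma$.*

(b) *If $T$ has a zero and $\sum1/\alpha_k=\infty$, then the limit is a zero of $T$, and*
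$$\min_{1\le j\le k}\|g^j\|=o\Big(1\Big/\sum_{j<k}\alpha_j^{-1}\Big).$$

(c) *If $T$ has no zero and $\sum1/\alpha_k=\infty$, then $\|x^k\|\to\infty$.*

**Proof:** The hypothesis on $\sigma$ says that $\kappa=\sqrt{1-\sigma^2}>\sin\varphi$. By Lemma 1, the pairs $(x^k,g^k)$, $1\le k\le N$, form a path as long as no $g^k$ vanishes. If some $g^k$ vanishes, then $x^k=x^{k-1}$ and all later steps are zero.

(a) Let $x^*$ be the zero nearest to $x^0$. By (2), the first step has length at most $\|x^0-x^*\|/\kappa$. By Lemmas 6 and 7, the other steps have total length at most
$$2C_nC'\|x^1-x^*\|\le2C_nC'(1+1/\kappa)\|x^0-x^*\|.$$

(b) By (a) and Lemma 1, $\sum\|g^{k+1}\|/\alpha_k<\infty$. Hence a subsequence of $\{g^k\}$ tends to $0$. The graph of $T$ is closed, so the limit of $\{x^k\}$ is a zero.

Let $\mu_k=\min_{1\le j\le k}\|g^j\|$, which tends to $0$. For every fixed $i$,
$$\limsup_{k\to\infty}\ \mu_k\sum_{j<k}\alpha_j^{-1}\le\sum_{j\ge i}\|g^{j+1}\|/\alpha_j.$$
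The right-hand side tends to $0$ as $i\to\infty$.

(c) Suppose that $\|x^k\|\le R$ for infinitely many $k$. Using Lemma 4(a) along these indices, we get $\sum\|g^k\|\|x^k-x^{k-1}\|<\infty$. Let $\mathcal I=\{k\ge1:\|x^k\|\le R+1\}$. The graph is closed and $T$ has no zero, so there is $\delta>0$ with $\|g^k\|\ge\delta$ on $\mathcal I$. Therefore
$$\sum_{k\in\mathcal I}\|x^k-x^{k-1}\|<\infty.$$
Each return from outside the ball of radius $R+1$ to the ball of radius $R$ contributes at least $1$ to this sum. Hence $\mathcal I$ contains all large $k$. Lemma 1 then gives $\|x^{k+1}-x^k\|\ge(1-\sigma)\delta/\alpha_k$ for all large $k$, which contradicts $\sum1/\alpha_k=\infty$. □

By Lemma 2, Theorem 2 applies in the following cases, where $f$ is proper, lower semicontinuous and convex:

- $T=\partial f$, for every $\sigma<1$. Parts (b) and (c) then contain Theorem 2 of Humes and Silva (2005).
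- $T$ maximal monotone and $m$-cyclically monotone with $m\ge3$, for $\sigma<\cos(\pi/m)$.
- $T=\partial f+B$, where $B$ is a monotone $C^1$ map whose Jacobians satisfy (4), for $\sigma<\cos\varphi$. This includes variational inequalities for $B$ over nonempty closed convex sets.

## 5. Larger tolerances

Planar rotations are the standard obstruction to dropping the projection (Solodov and Svaiter, 1999). Every operator of positive angle contains an approximate rotation at small scale, and this shows that the threshold in Theorem 2 cannot be raised.

**Theorem 3.** *Let $T$ be maximal monotone on $\mathbb R^n$, let $\cos\varphi(T)<\sigma<1$, and let $\alpha>0$. There are an invertible matrix $\Lambda$ and a vector $\bar g$ such that*
$$\tilde T(x)=\Lambda^{\mathsf T}(T(\Lambda x)-\bar g)$$
*has a zero and has angle $\varphi(T)$, while Algorithm 1 for $\tilde T$, with $\alpha_k\equiv\alpha$, admits a periodic sequence that contains no zero.*

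**Proof:** Put $\varphi_0=\arccos\sigma<\varphi(T)$. At some point $w$ there are tangent pairs $(\xi_j,\zeta_j)$, given by directions $h_1,h_2$, that violate (3) for $\varphi_0$. Write the $2\times2$ matrix $E_{ij}=\langle\zeta_j,\xi_i\rangle$ as $E=E_0+\omega R$, where $E_0$ is symmetric positive semidefinite and $R$ is the rotation by $\pi/2$. The violation gives
$$\omega>\tfrac12\tan\varphi_0\operatorname{tr}E_0\ge\tan\varphi_0\sqrt{\det E_0}.$$
Define $\psi\in(\varphi_0,\pi/2]$ by $\cot\psi=\sqrt{\det E_0}/\omega$.

A change of $(h_1,h_2)$ with determinant $1$ preserves $\omega$. It can make $E_0$ a multiple of the identity if $\det E_0>0$, and arbitrarily small otherwise. After scaling $h_1$ and $h_2$, we can thus bring $E$ arbitrarily close to any positive multiple of the rotation by $\psi$.

Identify $\mathbb R^2$ with $\mathbb C$. Choose $N$ with $\pi/N<\psi-\varphi_0$, and let $p^k=e^{-2\pi ik/N}$. The angle between $p^{k-1}-p^k$ and $e^{i\psi}p^k$ is $\theta=\pi/2+\pi/N-\psi$. It is acute, and $\sin\theta<\sigma$. For $\mu=2\alpha\sin(\pi/N)\cos\theta$,
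$$|\mu e^{i\psi}p^k+\alpha(p^k-p^{k-1})|=\alpha\sin\theta\,|p^k-p^{k-1}|<\sigma\alpha|p^k-p^{k-1}|.$$
Choose $h_1,h_2$ so that this strict inequality also holds with $Ep^k$ in place of $\mu e^{i\psi}p^k$.

Let $\bar g=w-Jw$. Let the columns of $\Lambda$ be $\xi_1$, $\xi_2$ and a basis of $\{\zeta_1,\zeta_2\}^\perp$. This matrix is invertible because $E$ is, and $x^*=\Lambda^{-1}Jw$ is a zero of $\tilde T$. The points of the graph of $T$ with parameters $w+\varepsilon(p_1^kh_1+p_2^kh_2)$ correspond to points
$$\big(x^*+\varepsilon(p^k,0)+o(\varepsilon),\ \ \varepsilon(Ep^k,0)+o(\varepsilon)\big)$$
of the graph of $\tilde T$. For small $\varepsilon>0$, they form a periodic sequence that satisfies (AC) and has nonzero steps. By (2), none of its iterates is a zero. The angle of $\tilde T$ is given by Lemma 2(a). □

## 6. Final comments

The starting point of this work is the observation of Humes and Silva that (AC) is an angle condition. Theorem 2 shows that the angle $\arcsin\sigma$ allowed to the errors and the angle of the operator only need to add up to less than $\pi/2$. Theorem 3 concerns a linear modification of $T$, so a particular operator in particular coordinates may tolerate more. We have not decided the borderline case $\sigma=\cos\varphi(T)$ for $0<\varphi(T)<\pi/2$.

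The constant in Theorem 1 does not depend on the dimension. The one in Theorem 2 does, and our proof gives no explicit value for it. Finite dimension is essential: in Hilbert space, even exact proximal iterates of a convex function may fail to converge in norm (Güler, 1991).

## Appendix

We prove Lemma 3. We use the following classical facts (Duren, 1970, Chapters 2–4).

- A conformal map of the disc onto a Jordan domain with rectifiable boundary extends to a homeomorphism of the closures, and its derivative belongs to $H^1$.
- If $F'\in H^1$, then $F$ is continuous on the closed disc and absolutely continuous on the circle, where $dF/d\theta=izF'(z)$ for $z=e^{i\theta}$.
- A function in $H^1$ is the Poisson integral of its boundary values. These are nonzero almost everywhere unless the function vanishes identically.

*The arcs.* Let $\Gamma\subset\mathbb C$ be the periodic sawtooth curve whose successive edges in one period are
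$$\ell_1e^{i\varphi},\ \ell_1e^{-i\varphi},\ \dots,\ \ell_Ne^{i\varphi},\ \ell_Ne^{-i\varphi}.$$
Its period is $\Pi=2c\sum\ell_k$. The map $w\mapsto e^{2\pi iw/\Pi}$ sends the region above $\Gamma$ onto a Jordan domain with rectifiable boundary, punctured at $0$. Let $\chi$ map the disc conformally onto the unpunctured domain, with $\chi(0)=0$.

The curve $\theta\mapsto\frac\Pi{2\pi i}\log\chi(e^{i\theta})$ runs along $\Gamma$ from left to right. Its velocity is $W(e^{i\theta})$, where
$$W(z)=\frac{\Pi}{2\pi}\,\frac{z\chi'(z)}{\chi(z)}\in H^1,\qquad W(0)>0.$$
Let $I_k^-$ and $I_k^+$ be the arcs that correspond to the rising and the falling edge of the $k$th tooth. Parametrize them so that $\ell_kr$ is the distance to the top of the tooth. Then $|W||d\theta|=\ell_k|dr|$. Almost everywhere, $\arg W=\varphi$ on $I_k^-$ and $\arg W=-\varphi$ on $I_k^+$. Hence $\operatorname{Re}W>0$ in the disc, and the principal root $\sqrt W$ belongs to $H^2$.

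Let $\mathcal H$ be the Hilbert space of families $q=(a_k,b_k)_{k=1}^N$ of functions in $L^2((0,1);\mathbb R^n)$, with
$$\|q\|^2=\sum_k\ell_k\int_0^1(\|a_k\|^2+\|b_k\|^2)\,dr.$$
Identify $q$ with the function equal to $|W|^{1/2}a_k$ on $I_k^-$ and to $|W|^{1/2}b_k$ on $I_k^+$. This is an isometry onto $L^2(d\theta;\mathbb R^n)$. The conjugate function operator thereby becomes an operator $\mathcal C$ on $\mathcal H$, with $\|\mathcal C\|\le1$.

*A linear equation.* For $a\in\mathcal D$, put $\mathcal Na=a+2ra'$. If $a,b\in\mathcal D$, then $r\langle a,b\rangle$ has an integrable derivative. Its limit at $0$ is zero, because $\langle a,b\rangle$ is integrable. Thus
$$\int_0^1\big(\langle\mathcal Na,b\rangle+\langle a,\mathcal Nb\rangle\big)\,dr=2\langle a(1),b(1)\rangle.\tag{12}$$

On families with entries in $\mathcal D$, let $K$ act on each pair by
$$K(a,b)=s^{-1}(b-c\mathcal Na,\ c\mathcal Nb-a).$$
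By (12),
$$s^2\|Kq\|^2=\|q\|^2+c^2\|\mathcal Nq\|^2-4c\sum_k\ell_k\langle a_k(1),b_k(1)\rangle.\tag{13}$$
Let $K_0$ be the restriction of $K$ to the families with all $a_k(1)=0$. These families form a complete space for the norm $\|q\|+\|\mathcal Nq\|$. So (13) shows that $K_0$ has closed range and that $\|q\|\le s\|K_0q\|$.

We claim that $K_0$ is onto. For $\gamma=(1/c-1)/2>0$, the pairs $r^\gamma(v,v)$ with $v\in\mathbb R^n$ lie in the kernel of $K$. Subtracting such pairs shows that $K$ and $K_0$ have the same range. On pairs $r^j(v,v')$, the operator $sK$ acts through a $2\times2$ matrix with determinant $1-c^2(2j+1)^2$, which is nonzero for all large integers $j$. These pairs span a dense subspace, and the claim follows. Hence $\|K_0^{-1}\|\le s<1$.

Put $v_k=(x^k-x^{k-1})/(2c\ell_k)$ and $q^0=(r^\gamma v_k,r^\gamma v_k)_{k=1}^N$. By the contraction principle, the equation $q=q^0+K_0^{-1}\mathcal Cq$ has a solution. Its entries lie in $\mathcal D$, and
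$$Kq=\mathcal Cq,\qquad a_k(1)=v_k.$$

*The holomorphic map.* Let $\Psi\in H^2$ have boundary values $q+i\mathcal Cq$, so that $\Psi(0)$ is real. Put $G=e^{i\varphi/2}\sqrt W\,\Psi\in H^1$. Since $\mathcal Cq=Kq$,
$$\frac G{|W|}=\begin{cases}e^{i\varphi}\big(a_k+\frac is(b_k-c\mathcal Na_k)\big)&\text{on }I_k^-,\\[2pt] b_k+\frac is(c\mathcal Nb_k-a_k)&\text{on }I_k^+.\end{cases}$$
Using $a+\mathcal Na=2(ra)'$, we obtain
$$\frac{\big(\operatorname{Re}G,\ \operatorname{Re}(e^{-i\varphi}G)\big)}{|W|}=\begin{cases}\big(2c(ra_k)'-b_k,\ \ a_k\big)&\text{on }I_k^-,\\[2pt]\big(b_k,\ \ 2c(rb_k)'-a_k\big)&\text{on }I_k^+.\end{cases}\tag{14}$$
Consequently,
$$2\pi\cos(\varphi/2)\sqrt{W(0)}\,\Psi(0)=\int_0^{2\pi}\operatorname{Re}G\,d\theta=2c\sum_k\ell_ka_k(1)=0.$$
Thus $G(0)=0$, and $izF'(z)=G(z)$ defines a holomorphic map $F=X+iY$ with $F'\in H^1$.

On the circle, $dX=\operatorname{Re}G\,d\theta$ and $dZ=\operatorname{Re}(e^{-i\varphi}G)\,d\theta$. Moreover, $|W|\,d\theta=\pm\ell_k\,dr$ on $I_k^\pm$. Integrating (14) gives the absolute continuity in $r$ and the relations (5). In particular, $X$ increases by $2c\ell_ka_k(1)=x^k-x^{k-1}$ across the $k$th tooth. After adding a constant to $F$, we have $X_k^-(1)=x^{k-1}$ and $X_k^+(1)=x^k$ for all $k$.

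*The estimate.* Insert $\|Kq\|=\|\mathcal Cq\|\le\|q\|$ in (13) and use (12):
$$\begin{aligned}4c\sum_k\ell_k\langle a_k(1),b_k(1)\rangle&\ge c^2(\|q\|^2+\|\mathcal Nq\|^2)\\&\ge2c^2\langle q,\mathcal Nq\rangle=2c^2\sum_k\ell_k\big(\|a_k(1)\|^2+\|b_k(1)\|^2\big).\end{aligned}$$
Since $s^2=1-c^2$, this is (6). □
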